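# A phase transition at θ = 1/p for the full-Newton step algorithm in linear programming based on ψ(t) = tᵖ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-Newton step algorithm generated by the equation $\psi(v^2)=\psi(v)$ with $\psi(t)=t^p$ is analyzed for a barrier update $\theta=O(1/\sqrt n)$, but it is tested with constant values of $\theta$ up to $0.9$. We study it for all $\theta\in(0,1)$ and $p\ge 7/4$, mainly along runs that stay strictly feasible and satisfy the one-sided bound $v^p\ge0.98e$. For $\theta\neq1/p$, the number of iterations of such a run is given by an explicit formula, up to an additive constant independent of the dimension and the data. For $\theta\le 1/p$, every such run converges to the analytic center of the optimal set. For $\theta>1/p$, this conclusion fails on every problem with more than one optimal pair. Some lower bound on $v$ is necessary: for every $\theta$, we construct a perfectly centered start from which all steps are well defined and strictly feasible while the duality gap tends to infinity.

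**Mathematics Subject Classification.** 90C05, 90C51.

**Keywords.** Linear programming, interior-point methods, full-Newton step, analytic center.

## 1. Introduction

We work with the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{LP}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{LD}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$.

Darvay [3] obtained new search directions by transforming the centering equation before linearizing it. Darvay and Takács [4] used the form $\psi(v^2)=\psi(v)$, where $v=\sqrt{xs/\mu}$, with $\psi(t)=t^2$. Other powers were treated by Kheirfam and Nasrollahi [8] and, for semidefinite problems, by Guerra [6]. Zaoui, Benterki, Kraria and Raouache [12] proposed $\psi(t)=t^{7/4}$ and proved polynomial complexity for $\theta=1/(10\sqrt n)$.

The experiments in [12] use $\theta=0.2,\ 0.5,\ 0.7,\ 0.9$, which no such analysis covers. Their tables have a curious feature. Passing from $\theta=0.7$ to $\theta=0.9$ almost doubles the speed at which $\log\mu$ falls, yet it hardly changes the number of iterations. So the iterates cannot be following their targets. What does the algorithm compute in this situation, and how long does it take?

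The limits of interior-point iterates have mostly been studied for the classical Newton direction. Güler and Ye [7] showed that limit points are strictly complementary when $\min_i x_is_i$ stays comparable to the gap. Tapia, Zhang and Ye [11] proved convergence under this condition when the centering parameter vanishes quickly. Gonzaga and Tapia [5] proved that the Mizuno–Todd–Ye algorithm converges to the analytic center. The closest work is that of Bonnans and Gonzaga [2], who showed, for algorithms kept near the central path, that the analytic center is reached when convergence is not too fast. These results do not cover the present algorithm. Its direction is different, and neither a line search nor a bound on the proximity measure is available.

We answer the question for $p\ge7/4$. Call a run *regular* if it stays strictly feasible and $v^p\ge0.98e$ after each update of $\mu$. No upper bound on $v$ is assumed.

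- For $\theta\ne1/p$, the gap after $k$ steps of a regular run is the initial gap times $(1-\min\{\theta,1/p\})^k$, up to an explicit factor depending only on $p$ and $\theta$ (Theorem 4.2).
- For $\theta\le1/p$, every regular run becomes perfectly centered and converges to the analytic center (Theorem 4.5). This is our main result.
- The threshold is exact on every problem with more than one optimal pair. Above it, an open set of nearly central starts gives regular runs with other limits. At it, the distance to the analytic center can decay like $k^{-(1-1/p)}$ (Theorem 4.8).
- For $1/p<\theta<(2p-1)/p^2$, every regular run still converges to a strictly complementary solution (Theorem 4.6).
- Without regularity, a well-defined and strictly feasible run from a central point can diverge (Theorem 4.9).

We borrow the splitting into large and small variables from the work above, notably [2]. The use of a primitive of the direction as a merit function comes from kernel-function methods [1]. The new ingredient is a one-coordinate inequality, Lemma 4.4, which controls this function along full steps that need not be small.

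Section 2 fixes notation and Section 3 describes the algorithm. Section 4 contains the analysis. Section 5 compares it with the published tables, and Section 6 concludes.

## 2. The central path and the optimal set

We assume that $\operatorname{rank}A=m<n$ and that (LP) and (LD) are strictly feasible. Products and functions of vectors are componentwise, and $e$ is the all-one vector.

The following facts are standard [10]. Feasible pairs $(x,s)$ with bounded gap $x^Ts$ form a bounded set. There is a partition $(B,N)$ of the indices such that every optimal pair has $x_N=0$, $s_B=0$, and some optimal pair has $x_B>0$, $s_N>0$. The $\mu$-centers, defined by $xs=\mu e$, converge as $\mu\to0$ to the *analytic center* $(x^*,s^*)$. This is the unique optimal pair that maximizes $\prod_Bx_i\prod_Ns_i$.

We collect the large and small variables in the vectors

$$\ell=(x_B,s_N),\qquad u=(s_B,x_N),$$

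so that $\ell u=xs$. For a feasible pair, the identity $(x-x^*)^T(s-s^*)=0$ gives

$$x^Ts=(\ell^*)^Tu,\qquad\text{hence}\qquad \|u\|=O(x^Ts).\tag{1}$$

Let $T=\{f\in\mathbb R^n:(f_B,0)\in\ker A,\ (0,f_N)\in\operatorname{range}A^T\}$. The optimal pair is unique exactly when $T=\{0\}$.

**Lemma 2.1.** *There is a linear map $\Lambda:T^\perp\to T^\perp$ such that $(x,s)$ satisfies the linear equations of (LP) and (LD) if and only if*

$$u\in T^\perp\quad\text{and}\quad \ell-\ell^*-\Lambda u\in T.$$

*Moreover, $e/\ell^*\in T^\perp$.*

*Proof.* The projection of a subspace $L$ on the coordinates $N$ is the orthogonal complement of $\{f_N:(0,f_N)\in L^\perp\}$. Apply this to $\ker A$ and $N$, and then to $\operatorname{range}A^T$ and $B$. It follows that the vectors $u$ which occur are exactly those of $T^\perp$.

The pairs $(\ell-\ell^*,u)$ form a linear space, whose elements with $u=0$ form $T\times\{0\}$. Hence the component of $\ell-\ell^*$ in $T^\perp$ is a linear function of $u$. The last assertion is the optimality condition of the analytic center. □

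## 3. The search direction

Fix $p\ge7/4$ and $\theta\in(0,1)$, and put

$$\alpha=\frac1p\le\frac47,\qquad q=\frac p2\ge\frac78,\qquad \sigma=\frac{1-\alpha}{1-\theta}.$$

For $t^q>1/2$, define

$$\tau(t)=\frac1{2t^q-1},\qquad R(t)=1-\alpha+\alpha\tau(t),\qquad \kappa(t)=-tR'(t)=\frac{\tau(t)(1+\tau(t))}2.$$

Let $w=v^2=xs/\mu$. Newton's method for $\psi(v^2)=\psi(v)$ with $\psi(t)=t^p$ gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \frac{\Delta x}x+\frac{\Delta s}s=\frac{2(e-v^p)}{p(2v^p-e)}=R(w)-e.\tag{2}$$

The cases $p=2$ and $p=7/4$ are the directions of [4] and [12]. As $w\to\infty$, the right-hand side tends to $-\alpha e$. The step then becomes a primal-dual affine scaling step [9] of length $1/p$.

### 3.1. The algorithm prototype

> **Input:** a strictly feasible $(x^0,y^0,s^0)$, an accuracy $\epsilon>0$, and $\mu_0=(x^0)^Ts^0/n$.
>
> **For** $k=0,1,\dots$, as long as $(x^k)^Ts^k\ge\epsilon$:
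>
> 1. set $\mu_{k+1}=(1-\theta)\mu_k$ and $w^k=x^ks^k/\mu_{k+1}$;
> 2. solve (2) with $w=w^k$;
> 3. add the full step to obtain $(x^{k+1},y^{k+1},s^{k+1})$.

We write $G_k=(x^k)^Ts^k$. Iterate $k$ is *admissible* if it is strictly feasible and $(w^k)^q>e/2$. A *run* is an infinite sequence of admissible iterates, generated with the stopping test ignored. For $1/2<\gamma\le1$, a run is *$\gamma$-regular* if $(w^k)^q\ge\gamma e$ for all $k$. It is *regular* if this holds with $\gamma=0.98$.

The short-step runs of [12] from $x^0=s^0=e$ are regular, because the analysis there gives $v^2\ge\frac{63}{64}e$. Lemma 4.7 below shows that regular runs exist for every problem and every $\theta$.

From (2) we get

$$(1-\theta)w^{k+1}=w^kR(w^k)+\frac{\Delta x\Delta s}{\mu_{k+1}},\qquad \Delta x^T\Delta s=0.\tag{3}$$

Dropping the term $\Delta x\Delta s$ leaves a scalar recursion that contains no data:

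$$\omega_0=\frac1{1-\theta},\qquad \omega_{k+1}=\frac{\omega_kR(\omega_k)}{1-\theta}.\tag{4}$$

We put $r_k=R(\omega_k)$, $\kappa_k=\kappa(\omega_k)$ and $\nu_k=\omega_k\mu_{k+1}$. Thus $\nu_0=\mu_0$ and $\nu_{k+1}=r_k\nu_k$.

## 4. Analysis of the algorithm

### 4.1. The number of iterations

We first describe the scalar recursion.

**Lemma 4.1.** *We have $tR(t)\ge1$ whenever $t^q>1/2$. The sequence $\omega_k$ increases, and $0<\kappa_k<r_k\le r_0<1$. Furthermore:*

1. *if $\theta<\alpha$, then $\omega_k$ converges;*
2. *if $\theta=\alpha$, then $\omega_k^q=\frac{k}{4(1-\alpha)}+O(\log k)$ and $\kappa_k=\frac{1-\alpha}k+O\big(\frac{\log k}{k^2}\big)$;*
3. *if $\theta>\alpha$, then $\omega_k\ge\sigma^k$ and $\sum\kappa_k<\infty$.*

*Proof.* Since $2t^q-1\le t^{2q}$, the weighted AM–GM inequality gives $R(t)\ge\tau(t)^\alpha\ge1/t$.

For $t>1$ we have $\kappa<\tau<R<1$, so $(tR)'=R-\kappa>0$. The map in (4) is therefore increasing on $[1,\infty)$, and it sends $1$ to $\omega_0>1$. Hence $\omega_k$ increases.

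The sequence is bounded exactly when $R(t)=1-\theta$ has a solution, that is, when $\theta<\alpha$. For $\theta=\alpha$,

$$\omega_{k+1}^q=\omega_k^q\Big(1+\frac{\tau(\omega_k)}{p-1}\Big)^q=\omega_k^q+\frac1{4(1-\alpha)}+O(\omega_k^{-q}).$$

For $\theta>\alpha$, we have $\omega_{k+1}\ge\sigma\omega_k$. The claims on $\kappa_k$ follow from $\kappa(t)=\frac14t^{-q}+O(t^{-2q})$. □

The next theorem shows that the data have almost no influence on the number of iterations.

**Theorem 4.2.** *Let $\theta\ne1/p$, and set $\varrho=1-\min\{\theta,1/p\}$, $\bar q=\min\{q,1\}$ and*

$$\Gamma=\left(1+\frac{\bar q\,(1-\theta)^{\bar q}}{(2\gamma-1)(p-1)\,|1-\sigma^{-\bar q}|}\right)^{1/\bar q}.$$

*Every run satisfies $G_k\ge\varrho^kG_0$, and every $\gamma$-regular run satisfies $G_k\le\Gamma\varrho^kG_0$. Hence, for $\epsilon\le G_0$, the number $K$ of iterations of a $\gamma$-regular run satisfies*

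$$0<K-\frac{\log(G_0/\epsilon)}{\log(1/\varrho)}\le1+\frac{\log\Gamma}{\log(1/\varrho)}.$$

*Proof.* Let $M_k=e^Tw^k/n$. Then $M_0=1/(1-\theta)$ and $G_k/G_0=(1-\theta)^kM_k/M_0$. Summing (3) gives

$$M_{k+1}=\sigma\Big(M_k+\frac1{n(p-1)}\sum_iw_i^k\tau(w_i^k)\Big).$$

Thus $M_{k+1}\ge\sigma M_k$. Also $M_{k+1}\ge M_0$, because $tR(t)\ge1$. These two inequalities give the lower bound.

For $t^q\ge\gamma$ we have $t\tau(t)\le t^{1-\bar q}/(2\gamma-1)$. Indeed, if $q\le1$, use $\tau=\frac12(1+\tau)t^{-q}$. If $q>1$, use $t\tau\le\tau$ for $t\le1$ and $t\tau\le1$ for $t\ge1$.

By concavity of $t^{1-\bar q}$ and the inequality $(1+t)^{\bar q}\le1+\bar qt$, we obtain, for every $\theta$,

$$M_{k+1}^{\bar q}\le\sigma^{\bar q}\Big(M_k^{\bar q}+\frac{\bar q}{(2\gamma-1)(p-1)}\Big).\tag{5}$$

Summing the geometric series yields $M_k\le\Gamma M_0\max\{1,\sigma\}^k$, which is the upper bound. □

The proof uses the hypotheses only at the iterations performed before the algorithm stops.

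### 4.2. Convergence to the analytic center

Consider one step of a regular run and a number $r\in[1-\alpha,1]$. Define vectors $\xi,\zeta>-e$ by

$$\ell^{k+1}=\ell^k(e+\xi),\qquad u^{k+1}=r\,u^k(e+\zeta).$$

Then (2) gives

$$\xi+r\zeta=d:=R(w^k)-re,\qquad w^{k+1}=\frac r{1-\theta}\,w^k\rho,\quad\text{where }\rho=(e+\xi)(e+\zeta).\tag{6}$$

These two vectors are nearly orthogonal for the weights $w^k$, however badly the iterate is centered.

**Lemma 4.3.** *Along a regular run, $\sum_iw_i^k\xi_i\zeta_i=O(G_k^2/\mu_{k+1})$, uniformly in $r$.*

*Proof.* We have $\Delta\ell^T\Delta u=\Delta x^T\Delta s=0$. By Lemma 2.1, $\Delta\ell-\Lambda\Delta u\in T$ and $u^k\in T^\perp$. Therefore

$$r\mu_{k+1}\sum_iw_i^k\xi_i\zeta_i=\Delta\ell^T\big(\Delta u+(1-r)u^k\big)=(1-r)(u^k)^T\Lambda\Delta u.$$

Regularity and (3) give $G_{k+1}\le2G_k$, so the claim follows from (1). □

We now state the key inequality. Put $\tilde\tau(t)=\tau(t)$ if $t^q\ge41/42$, and $\tilde\tau(t)=21/20$ for smaller $t\ge0$. This function is continuous. Let $\tilde R=1-\alpha+\alpha\tilde\tau$.

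**Lemma 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let the scalars $w,r,\xi,\zeta$ satisfy*

$$w^q\ge\tfrac{41}{42},\qquad 1-\alpha\le r\le1,\qquad \xi,\zeta>-1,\qquad \xi+r\zeta=d:=R(w)-r.$$

*Then, with $\rho=(1+\xi)(1+\zeta)$,*

$$\int_1^\rho\big(\tilde R(wt)-r\big)\,dt\ \ge\ \frac76\,\xi\zeta+c_0d^2.$$

*Proof.* Write $\tau,R,\kappa$ for the values at $w$. Then $0<\tau\le\frac{21}{20}$, $\frac37\le R\le\frac{36}{35}$ and $r\ge\frac37$. Put

$$\eta=\rho-1=\xi+\zeta(1+\xi)=\zeta+\xi(1+\zeta).$$

If $\xi\zeta<0$, these formulas show that $\eta$ lies between $\xi$ and $\zeta$.

The integral equals $d\eta-E$, where $E=\alpha\int_1^\rho(\tau-\tilde\tau(wt))\,dt$. Moreover,

$$Q:=d\eta-\tfrac76\xi\zeta=\xi^2+r\zeta^2+\big(R-\tfrac16\big)\xi\zeta.$$

This quadratic form is uniformly positive definite for the stated ranges of $r$ and $R$. So $Q$ is at least a constant multiple of $d^2$, and it suffices to prove $E\le0.998\,Q$.

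*A bound on $E$ for $\eta\le0$.* The identity $\tau(wt)-\tau=(1+\tau)\tau(wt)(1-t^q)$ gives

$$\tilde\tau(wt)-\tau\le\tfrac{21}{20}(1+\tau)(1-t^q)\qquad(0<t\le1).$$

In the truncated range this follows because the right-hand side decreases in $t$. Next, $\alpha(1-t^q)=(1-t^q)/(2q)$ decreases in $q$, so it is at most $\frac47(1-t^{7/8})$. Since $1-t^{7/8}$ is convex and vanishes at $1$,

$$\int_\rho^1(1-t^{7/8})\,dt\le\eta^2\int_0^1(1-t^{7/8})\,dt=\tfrac7{15}\eta^2.$$

Hence

$$E\le\tfrac7{25}(1+\tau)\eta^2\qquad(\eta\le0).\tag{7}$$

*A bound on $E$ for $\eta\ge0$.* Hold $W=w^q$ and $t\ge1$ fixed. The function $q'\mapsto\tau-1/(2Wt^{q'}-1)$ is concave and vanishes at $0$, so its quotient by $2q'$ decreases. We may thus replace $q$ by $7/8$. Using $t^{7/8}\le1+\frac78(t-1)$ and $2W\tau=1+\tau$, we get

$$\alpha\big(\tau-\tau(wt)\big)\le\frac{\kappa\,(t-1)}{1+\frac78(1+\tau)(t-1)}.$$

The right-hand side is concave in $t$, so its mean is at most its value at the midpoint. Hence

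$$E\le\frac{\kappa\eta^2}{2+\frac78(1+\tau)\eta}\qquad(\eta\ge0).\tag{8}$$

*Case 1: $d\le0$.* Here $R\le r\le1$ and $\tau\le1$, so $\kappa\le R$ and $1+\tau\le\frac73R$. By (7) and (8), $E\le0.98\cdot\frac23R\eta^2$. We show that $Q\ge\frac23R\eta^2$.

If $\xi\zeta<0$, then

$$Q\ge R(\xi^2+\zeta^2-|\xi\zeta|)\ge\tfrac34R\max\{\xi^2,\zeta^2\}\ge\tfrac34R\eta^2.$$

Otherwise $\xi,\zeta\le0$ and $|\eta|\le|\xi+\zeta|$. Then

$$3Q-2R(\xi+\zeta)^2\ge\xi^2+R\zeta^2-\big(R+\tfrac12\big)\xi\zeta\ge0,$$

because $(R+\frac12)^2\le4R$ on $[\frac37,1]$.

*Case 2: $d>0$ and $\eta\le0$.* Then $\xi\zeta<0$. If $\xi<0$, we have

$$Q\ge\xi^2+r\zeta^2+(1+d)\xi\zeta=\xi^2+d\zeta(1+\xi)\ge\eta^2,$$

while $E\le0.574\,\eta^2$ by (7).

If $\zeta<0$, then $\xi+R\zeta=d(1+\zeta)>0$, so

$$Q=r\zeta^2+\xi(\xi+R\zeta)+\tfrac16\xi|\zeta|\ge\big(r+\tfrac R6\big)\zeta^2\ge\big(\tfrac12+\tfrac{2\tau}{21}\big)\eta^2.$$

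The last step uses $r+\frac R6\ge\frac76-\frac\alpha6(7-\tau)$ and $\alpha\le\frac47$. Since $\tau\le\frac{21}{20}$, (7) gives $E\le0.96\,Q$.

*Case 3: $d>0$ and $\eta>0$.* Let $D=d+\max\{0,-\xi\}$. We claim that $r\eta\le1.01D$. If $\xi<0$, then $r\eta\le r\zeta=D$. If $\xi\ge0$, then

$$r\eta=d+\xi(R-1-\xi)\le d+\tfrac14\max\{0,R-1\}^2\le1.01\,d,$$

because $R-1\le\min\{d,\frac1{35}\}$.

We also have $\frac2{1.01}\ge\frac78(1+\tau)\frac{21}{20}$ and

$$\tfrac{21}{20}r+D\ge R+\tfrac r{20}\ge R+(1-\alpha)(\tau-1)=\tau.$$

Thus (8) yields

$$E\le\frac{\kappa\,\eta D}{\frac{2r}{1.01}+\frac78(1+\tau)D}\le\frac{\kappa\,\eta D}{\frac78(1+\tau)\tau}=\frac47\,\eta D.$$

It remains to bound $Q=d\eta-\frac76\xi\zeta$ from below. If $\xi<0$, then $\zeta\ge\eta$ and $Q\ge\eta D$. If $\xi\ge0$ and $\xi\zeta\le0$, then $Q\ge d\eta=\eta D$. If $\xi,\zeta>0$, then

$$d\eta=\xi^2+r\zeta^2+(1+R)\xi\zeta\ge\big(1+\sqrt{3/7}\big)^2\xi\zeta\ge2.737\,\xi\zeta,$$

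so $Q\ge0.573\,\eta D$. Since $\frac47<0.998\cdot0.573$, the proof is complete. □

We can now prove the main result.

**Theorem 4.5.** *If $\theta\le1/p$, every regular run satisfies*

$$\frac{x^ks^k}{\nu_k}\to e\qquad\text{and}\qquad(x^k,s^k)\to(x^*,s^*).$$

*In particular $G_k\sim n\nu_k$. For $\theta=1/p$, this is of order $k^{2/p}(1-1/p)^k$.*

*Proof.* Put $z^k=w^k/\omega_k=x^ks^k/\nu_k$ and $\lambda_k=\omega_k^{-q}<1$. Define

$$F(z,\lambda)=\int_1^z\frac{2\alpha(t^q-1)}{(2t^q-\lambda)(2-\lambda)}\,dt,\qquad \Psi_k=\sum_iF(z_i^k,\lambda_k).$$

The function $F$ is nonnegative and nondecreasing in $\lambda$. For $\lambda=\lambda_k$, its integrand equals $\omega_k^q\,(r_k-R(\omega_kt))$.

Take $r=r_k$ in (6), so that $z^{k+1}=z^k\rho$. By Lemma 4.1, $\omega_{k+1}/\omega_k\to1$. Since $0.98>41/42$, the vector $w^k\rho=w^{k+1}\omega_k/\omega_{k+1}$ satisfies $(w^k\rho)^q\ge\frac{41}{42}e$ for large $k$. The truncation in Lemma 4.4 is then inactive.

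Multiply the inequality of that lemma by $\omega_k^{q-1}w_i^k$, sum over $i$, and use $\lambda_{k+1}\le\lambda_k$. This gives

$$\Psi_{k+1}\le\Psi_k-c_0\,\omega_k^{q-1}\sum_iw_i^kd_i^2-\tfrac76\,\omega_k^{q-1}\sum_iw_i^k\xi_i\zeta_i.\tag{9}$$

By Lemma 4.3, the absolute value $\varepsilon_k$ of the last term is $O(\omega_k^{q-1}M_k^2\mu_{k+1})$. By Lemma 4.1 and (5), $\omega_k$ and $M_k$ grow at most polynomially. Hence $\sum\varepsilon_k<\infty$.

For $t$ between $1$ and $z_i^k$, regularity gives $t^q\ge0.98\lambda_k$. There the integrand of $F$ equals $1-t^{-q}$ times a factor lying between two positive constants that depend only on $p$. In the same sense:

- $F(z_i^k,\lambda_k)$ is comparable to $F_0(z_i^k)$, where $F_0(z)=\int_1^z(1-t^{-q})\,dt$;
- $\omega_k^{q-1}w_i^kd_i^2$ is comparable to $\lambda_kz_i^k\big(1-(z_i^k)^{-q}\big)^2$.

The ratio $F_0(z)/\big(z(1-z^{-q})^2\big)$ is bounded on $(0,\infty)$, since its limits at $0$, $1$ and $\infty$ are $0$, $1/(2q)$ and $1$. So (9) gives, for some $c_1\in(0,1)$ and all large $k$,

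$$\Psi_{k+1}\le(1-c_1\lambda_k)\Psi_k+\varepsilon_k.$$

Lemma 4.1 gives $\sum\lambda_k=\infty$. Therefore $\Psi_k\to0$, and so $z^k\to e$.

Finally, the iterates are bounded and $G_k\to0$, so every accumulation point is optimal. Let $\bar\ell$ be its vector of large variables. Dividing (1) by $\nu_k$ gives $\sum_iz_i^k\ell_i^*/\ell_i^k=\sum_iz_i^k$. In the limit, $\bar\ell>0$ and $\sum_i\ell_i^*/\bar\ell_i=n$. The AM–GM inequality gives $\prod\bar\ell_i\ge\prod\ell_i^*$, whence $\bar\ell=\ell^*$. □

### 4.3. Beyond the threshold

For $\theta>1/p$, the ratio $\mu_k/G_k$ tends to zero geometrically. Regularity then no longer confines the iterates a priori to any wide neighborhood. Lemma 4.4 still applies.

**Theorem 4.6.** *If $1/p<\theta<(2p-1)/p^2$, every regular run converges to a strictly complementary optimal pair. For $\theta\ge(2p-1)/p^2$, the same holds for regular runs with $\inf_{i,k}x_i^ks_i^k/G_k^{\beta}>0$ for some $\beta<2$.*

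*Proof.* Take $r=1-\alpha$ in (6). Then $d=\alpha\tau(w^k)$, so $w_i^kd_i^2=O((w_i^k)^{1-p})=O(1)$. Squaring the relation $\xi+r\zeta=d$ and using Lemma 4.3, we get

$$\sum_iw_i^k(\xi_i^2+r^2\zeta_i^2)=O\big(1+G_k^2/\mu_{k+1}\big).\tag{10}$$

It suffices to show that each $|\xi_i|$ is summable over $k$. Then $\ell^k$ has a positive limit, while $u^k\to0$.

Suppose first that $\theta<(2p-1)/p^2$, that is, $(1-\alpha)^2<1-\theta$. Theorem 4.2 gives $G_k^2/\mu_{k+1}\to0$. Put $v_i^k=\sqrt{w_i^k}$. By (10) and (6),

$$|\xi_i|,|\zeta_i|\le C/v_i^k,\qquad v_i^{k+1}\ge\sqrt\sigma\,(v_i^k-C).$$

Since $\sigma>1$, each sequence $v_i^k$ is either bounded or at least a positive multiple of $\sigma^{k/2}$. In the second case $|\xi_i|$ is summable. Let $J$ be the set of indices of the first kind, and suppose that $J\ne\emptyset$.

For $i\notin J$, we have $rw_i^k\xi_i\zeta_i\le\frac14w_i^kd_i^2\to0$. Lemma 4.3 then gives $\sum_Jw_i^k\xi_i\zeta_i\ge-o(1)$. Let $H(w)=\alpha\int_0^w\tilde\tau(t)\,dt$, which is increasing. Since $w^{k+1}\ge w^k\rho$, Lemma 4.4 yields

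$$\sum_JH(w_i^{k+1})\ge\sum_JH(w_i^k)+c_0\sum_Jw_i^kd_i^2-o(1).$$

For $i\in J$, the numbers $w_i^kd_i^2$ stay away from zero. Hence $\sum_JH(w_i^k)\to\infty$, which contradicts the definition of $J$.

If $\theta\ge(2p-1)/p^2$, then $\mu_{k+1}=O(G_k^2)$. Now (10) and the extra hypothesis give $\xi_i^2=O(G_k^{2-\beta})$, which decays geometrically. □

To see that the limit need not be the analytic center, we linearize the algorithm near the end of the central path. The algorithm is invariant under positive rescaling of the variables, so we may assume $\ell^*=e$. By Lemma 2.1 we can write

$$u^k=\nu_k(e+h^k),\qquad \ell^k=e+f^k+\Lambda u^k,\qquad f^k\in T,\quad h^k\in T^\perp.$$

Put $a_k=\|f^k+h^k\|$. In the next two proofs, constants depend only on the problem, $p$ and $\theta$.

**Lemma 4.7.** *For every $\theta\in(0,1)$, if $a_0+\mu_0$ is small enough, the algorithm generates a regular run, and*

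$$\|f^{k+1}-(1-\kappa_k)f^k\|\le C(\kappa_ka_k^2+\nu_k),\qquad a_{k+1}\le(1-\kappa_k)a_k+C(\kappa_ka_k^2+\nu_k).\tag{11}$$

*This applies in particular to every $\mu_0$-center with $\mu_0$ small enough.*

*Proof.* Suppose that $a_k+\nu_k$ is small, and drop the index $k$ from vectors. Then

$$z=w/\omega_k=\ell(e+h)=e+f+h+O(a_k^2+\nu_k).$$

So the iterate is strictly feasible and $w^q\ge0.98e$. The last equation of (2) becomes

$$(e+h)\Delta\ell+r_k\ell\,\Delta h=z\big(R(\omega_kz)-r_ke\big)=-\kappa_k(z-e)+O(\kappa_k\|z-e\|^2).$$

The remainder is uniform in $k$, because the first two derivatives of $t\mapsto R(\omega_kt)$ near $t=1$ are $O(\omega_k^{-q})=O(\kappa_k)$.

Also $\Delta\ell=\Delta f+O(\nu_k(1+\|\Delta h\|))$. Since $\Delta f\perp\Delta h$ and $r_k\ge3/7$, we first obtain $\|\Delta f\|+\|\Delta h\|=O(\kappa_ka_k+\nu_k)$, and then

$$\Delta f+r_k\Delta h=-\kappa_k(f+h)+O(\kappa_ka_k^2+\nu_k).$$

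Projecting on $T$ and $T^\perp$, and using $0<1-\kappa_k/r_k\le1-\kappa_k$, gives (11).

If $Ca_k\le1$, then $a_{k+1}\le a_k+Cr_0^k\mu_0$. By induction, $a_k\le a_0+C\mu_0/(1-r_0)$ stays small for all $k$. Finally, at a $\mu_0$-center we have $e+h^0=e/\ell^0$, and $\ell^0\to e$ as $\mu_0\to0$. Hence $a_0\to0$. □

**Theorem 4.8.** *Suppose that the optimal pair is not unique, and let $\theta\ge1/p$ and $\delta>0$. There is a nonempty relatively open set of strictly feasible starts with $\|x^0s^0/\mu_0-e\|<\delta$ whose runs are regular and behave as follows.*

1. *If $\theta>1/p$, they converge to optimal pairs other than the analytic center.*
2. *If $\theta=1/p$, their distance to the analytic center is $\Theta(k^{-(1-1/p)})$.*

*Proof.* Let $\Pi_k=\prod_{j<k}(1-\kappa_j)$. Telescoping gives $\sum\kappa_k\Pi_k\le1$. Since $\kappa_k\to0$ and $\nu_k\le r_0^k\mu_0$, we also have $\sum\nu_k/\Pi_{k+1}=O(\mu_0)$.

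Divide the second inequality of (11) by $\Pi_{k+1}$ and sum. This gives

$$\frac{a_k}{\Pi_k}\le a_0+C'\mu_0+C'\max_{j<k}\Big(\frac{a_j}{\Pi_j}\Big)^2.$$

For small $a_0+\mu_0$, induction yields $a_k/\Pi_k\le2(a_0+C'\mu_0)$. The first inequality of (11) then shows that $f^k/\Pi_k$ has summable increments, and that

$$\|f^k/\Pi_k-f^0\|\le C''(a_0^2+\mu_0)\qquad\text{for all }k.$$

Consider the starts with $a_0+\mu_0$ small and $C''(a_0^2+\mu_0)<\frac12\|f^0\|$. They form an open set and satisfy the required proximity bound. The set is nonempty: take $h^0=0$, a small $f^0\in T\setminus\{0\}$, and then $\mu_0$ small. By (1), this choice is consistent with $G_0=n\mu_0$.

For these starts, $f^k/\Pi_k$ has a nonzero limit, and $u^k\to0$ geometrically. By Lemma 4.1, $\Pi_k$ has a positive limit if $\theta>\alpha$, and $\Pi_k=\Theta(k^{-(1-\alpha)})$ if $\theta=\alpha$. □

### 4.4. A strictly feasible run that diverges

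With the classical direction, every full step gives a gap equal to $n\mu$. So a strictly feasible run always terminates. This is false for direction (2), and the condition $\gamma>1/2$ in Theorem 4.2 cannot be removed.

**Theorem 4.9.** *Let $\theta\in(0,1)$ and $n\ge1+\big(\frac{1+r_0}{1-r_0}\big)^2$. The problem*

$$\min\{-x_1:\ x_1+x_j=1\ (2\le j\le n),\ x\ge0\}$$

*has a point on its central path from which every iterate is admissible and $G_k\to\infty$ at least geometrically.*

*Proof.* Dual feasibility means $s_2+\dots+s_n=s_1+1$. Along the central path, and along the iterates started on it, the coordinates $2,\dots,n$ are equal. The gap is then $s_1+x_2$. With $R_i=R(w_i)$, system (2) gives

$$\begin{aligned}\Big(\frac{x_1}{s_1}+\frac{x_2}{s_1+1}\Big)\Delta s_1&=x_1(R_1-1)+x_2(R_2-1),\\ \Big(\frac{s_1}{x_1}+\frac{s_1+1}{x_2}\Big)\Delta x_1&=s_1(R_1-1)-(s_1+1)(R_2-1).\end{aligned}\tag{12}$$

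One of the products $\Delta x_1\Delta s_1$, $\Delta x_2\Delta s_2$ is nonnegative. By (3) and Lemma 4.1, after every step at least one of $w_1,w_2$ exceeds $1$.

Parametrize the central starts by $t=x_1/x_2\in(1/(n-1),\infty)$. Say that a closed interval with ends $t_0,t_1$, in either order, has *level $k$* if the following hold:

- iterates $0,\dots,k-1$ are admissible throughout it;
- iterate $k$ is admissible except at $t_1$, and $w^k>e$ at $t_0$;
- at $t_1$, iterate $k$ is strictly feasible, one of $w_1^k,w_2^k$ equals the pole $2^{-1/q}$, and the other exceeds $1$.

*An interval of level 1.* At a central start, (12) gives

$$\frac{\Delta s_1}{s_1}=-(1-r_0)\,\frac{1+t}{t+\frac1{(n-1)t}}.$$

As $t\to\infty$, this tends to $r_0-1$. Hence $\Delta x_1/x_1\to0$ and $w^1\to\omega_1e$. So iterate $1$ is admissible, with $w^1>e$, at some large $t_0$.

At $t=(n-1)^{-1/2}$, the ratio equals $-\frac12(1-r_0)(1+\sqrt{n-1})\le-1$, so iterate $1$ is not admissible. Let $t_1$ be the first parameter below $t_0$ at which admissibility fails. By continuity, the iterate there is nonnegative with $w^1\ge2^{-1/q}e$. It is thus strictly feasible, and one of $w_1^1,w_2^1$ is at the pole.

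*From level $k$ to level $k+1$.* By (12), the step from iterate $k$ has $\Delta s_1<0$ at $t_0$. As $t\to t_1$, it has $\Delta s_1\to+\infty$ and $|\Delta x_1|\to\infty$.

Let $t_0'$ be the zero of $\Delta s_1$ closest to $t_1$. There $\Delta s=0$, so $s^{k+1}>0$ and, by (3), $w^{k+1}>e$. Thus iterate $k+1$ is admissible at $t_0'$. Near $t_1$ it is infeasible. Let $t_1'$ be the first parameter from $t_0'$ towards $t_1$ at which it is not admissible. As before, the interval with ends $t_0',t_1'$ has level $k+1$. On this interval, the step from iterate $k$ has $\Delta s_1\ge0$.

*Divergence.* Choose $t$ in the intersection of these nested intervals. All iterates are admissible, and $\Delta s_1\ge0$ at every iteration $k\ge1$. By (12), this forces $\min_iw_i^k\le1$ for all $k\ge1$.

Fix $k\ge1$ and choose $j$ with $w_j^{k+1}\le1$. From (3) and $w_j^kR(w_j^k)\ge1$,

$$-\frac{\Delta x_j}{x_j}\cdot\frac{\Delta s_j}{s_j}\ge R(w_j^k)-\frac{1-\theta}{w_j^k}\ge\theta R(w_j^k)\ge\theta(1-\alpha).$$

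Since $-\Delta x_j/x_j<1$ and $0\le\Delta s_j/s_j\le\Delta s_1/s_1$, we get $s_1^{k+1}\ge(1+\theta(1-\alpha))s_1^k$. The result follows from $G_k\ge s_1^k$. □

**Remark 4.10.** For $p=7/4$ and $\theta=0.9$, nine variables suffice. For fixed $p$ and small $\theta$, we have $1-r_0\sim\theta$. So divergence already occurs for $\theta=(2+o(1))/\sqrt n$.

## 5. Numerical comparison

Recursion (4) predicts that the algorithm stops at the first $k$ with $G_0r_0\cdots r_{k-1}<\epsilon$. Table 1 compares this prediction, for $\epsilon=10^{-4}$, with the counts reported in Tables 1 and 4 of [12]. The predictions use only $G_0$, $p$ and $\theta$. We did not rerun those experiments or check that their runs are regular.

**Table 1.** Predicted and reported numbers of iterations.

| Problem in [12] | $G_0$ | $\theta$ | Predicted, $p=2$ | Reported, $p=2$ | Predicted, $p=7/4$ | Reported, $p=7/4$ |
|---|---|---|---|---|---|---|
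| Example 5.1 | 7 | 0.2 | 51 | 51 | 51 | 51 |
| Example 5.1 | 7 | 0.5 | 19 | 19 | 18 | 18 |
| Example 5.1 | 7 | 0.7 | 17 | 17 | 14 | 14 |
| Example 5.1 | 7 | 0.9 | 17 | 17 | 14 | 14 |
| Cube, $n=100$ | 150 | 0.7 | 22 | 22 | 18 | 18 |
| Cube, $n=200$ | 300 | 0.7 | 23 | 23 | 19 | 19 |
| Cube, $n=600$ | 900 | 0.7 | 24 | 24 | 20 | 20 |
| Cube, $n=800$ | 1200 | 0.7 | 25 | 25 | 21 | 21 |
| Cube, $n=1000$ | 1500 | 0.7 | 25 | 25 | 21 | 21 |
| Cube, $n=2000$ | 3000 | 0.7 | 26 | 26 | 22 | 22 |

**Comment.** All twenty counts agree. For $p=7/4$ and $\gamma=0.98$, the term $\log\Gamma/\log(1/\varrho)$ in Theorem 4.2 is below $1.3$ at $\theta=0.7$ and below $0.3$ at $\theta=0.9$.

The theorem also explains the observed advantage of $t^{7/4}$ over $t^2$. On regular runs with $\theta>4/7$, the ratio of their iteration counts tends to $\log2/\log(7/3)\approx0.818$ as $\epsilon\to0$, whatever the problem. For $\theta<1/2$, it tends to $1$. Neither direction needs fewer iterations than the classical one with the same $\theta$, provided the classical steps remain feasible.

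## 6. Conclusion

For $p\ge7/4$, regular runs of the algorithm change their behavior at $\theta=1/p$. Up to this value, they become centered and converge to the analytic center. Beyond it, increasing $\theta$ no longer improves the rate at which the gap decreases, and the limit can depend on the start. For the function of [12] the threshold is $4/7$, so the published experiments lie on both sides of it.

Our results do not guarantee feasibility for a large $\theta$ from an arbitrary start, and the constants $0.98$ and $7/4$ have not been optimized. We also do not know whether the extra hypothesis in Theorem 4.6 is needed when $\theta\ge(2p-1)/p^2$.
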